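# Exponential and half-exponential lower bounds for hybrid discretization of semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid algorithm of Djelassi and Mitsos (J Glob Optim 68:227–253, 2017) adds an adaptive restriction update to an algorithm of Mitsos in order to keep the discretization small. It is determined how much such updates can guarantee. Subproblems are solved exactly, the parameter set is a $d$-dimensional cube, and the constraint has bounded second derivatives in the parameter. First, a fixed mixed-integer polynomial problem is given on which the predecessor needs $O(\varepsilon^{-d/2})$ discretization points for tolerance $\varepsilon$, whereas the hybrid needs $\exp(\Theta(\varepsilon^{-d/2}))$. Second, on a bounded family of cubic problems, the adaptive update makes the number of points unbounded at a fixed tolerance. Third, arbitrary randomized updates are considered that do not raise the restriction directly after an infeasible upper bounding iterate. In terms of a measure of difficulty $N$ for which the predecessor needs $O(N)$ subproblems, their worst-case number of points $\Phi$, where finite, satisfies $\Phi(2\Phi(N)+2)\ge e^{\Omega(N)}$. This half-exponential rate is attained up to affine rescaling. Deleting one jump from the hybrid restores the bound $O(N)$.

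**Keywords** SIP · Discretization · Restriction of the right-hand side · Worst-case complexity · Global optimization

## 1 Introduction

A semi-infinite program (SIP) imposes one constraint for each element of an infinite parameter set. We consider

$$f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in\mathcal Y,\tag{SIP}$$

without convexity assumptions. Testing a point $x$ for feasibility amounts to solving the lower-level program

$$g^*(x)=\max_{y\in\mathcal Y}g(x,y).\tag{LLP}$$

Blankenship and Falk [1] obtain lower bounds by replacing $\mathcal Y$ with a finite set of solutions of (LLP). Mitsos [9] obtains feasible points by also restricting the right-hand side of the discretized constraints. Tsoukalas and Rustem [13] bisect on the objective value. Djelassi and Mitsos [2] observe that reducing the restriction too quickly can fill the discretization with many points, which they call dense population. As a remedy, they combine the last two methods and read a new restriction off the bisection subproblem. They prove finite termination and report that the hybrid outperforms both predecessors on their test set. A later numerical comparison of discretization methods is given by Jungen et al. [5].

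Quantitative results are known for the underlying discretization scheme. Still [12] bounds the error of a grid, and Mutapcic and Boyd [10] bound the number of iterations by a packing argument. Turan et al. [14] give bounds of that type and change the choice of points, motivated by the dense population example of [2]. Seidel and Küfer [11] obtain local quadratic convergence from modified subproblems. Harwood et al. [4] show that insufficiently accurate solutions of (LLP) can destroy convergence. We know of no previous complexity analysis of the hybrid or of restriction updates in general.

Here, we ask how far the finite termination theorem of [2] can be made quantitative, with the published update or with any other. Difficulty is measured by the *depth* $N$ of an instance, which bounds the length of the sequences used in the usual termination proofs. For exact subproblem solutions and the class of problems in Sect. 2.2, the worst-case numbers of discretization points are as follows.

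| Method | Points at depth at most $N$ |
|---|---|
| Predecessor [9] | $\Theta(N)$ |
| Hybrid [2] | unbounded for all large $N$ |
| Hybrid without its adaptive update | $\exp(\Theta(N))$ |
| Hybrid with the best restriction rule (Definition 4) | half-exponential in $N$ |
| Hybrid with interrupted upper bounding | $\Theta(N)$ |

A function is half-exponential if its composition with itself is exponential. Such functions go back at least to Kneser [6] and also arise in circuit complexity [7]. Theorems 2 and 3 compare the hybrid with its predecessor on explicit polynomial problems, and these comparisons can be read without the notion of depth.

Section 2 contains definitions and assumptions. Section 3 states the algorithms and proves the linear bounds. Section 4 treats the published hybrid, and Sect. 5 treats arbitrary updates. Section 6 discusses generalizations, and Sect. 7 concludes.

## 2 Definitions and assumptions

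An *instance* is a problem (SIP) together with an optimality tolerance $\varepsilon>0$. We fix a dimension $d\ge1$, a constant $\Lambda\ge6\sqrt d$, and arbitrary algorithm parameters $\eta_0>0$, $r>1$ and $l_{\max}\in\{0,1,\dots\}$. In the notation of [2], $\varepsilon=\varepsilon^f$, $\eta_0=\varepsilon^{g,0}$ and $r=r^g$. Constants in asymptotic notation depend only on $d,\Lambda,\eta_0,r,l_{\max}$.

### 2.1 Definitions

**Definition 1** (*Restricted value*) A point $x$ is SIP-feasible if $g^*(x)\le0$. For $\eta>0$, let
$$v(\eta)=\min\{f(x):x\in\mathcal X,\ g^*(x)\le-\eta\},$$
with $v(\eta)=\infty$ if there is no such point.

**Definition 2** (*Chain*) Let $\sigma>0$. A $\sigma$-chain is a finite sequence of triples $(x^j,y^j,\rho_j)$ such that $x^j$ is SIP-infeasible, $y^j$ solves (LLP) at $x^j$,
$$g(x^j,y^i)\le-\rho_j\quad\text{for all } i<j,$$
and each triple is of one of two types:

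- (a) $\rho_j=0$ and $f(x^j)<v(\sigma)-\varepsilon$;
- (b) $\rho_j\ge\sigma/r$ and $f(x^j)\le v(\rho_j)$.

Type (a) describes a lower bounding iterate whose value is still too low. Type (b) describes an unsuccessful upper bounding iterate whose restriction is not needlessly small. Chains are a variant of the semi-ladders that Fabiański et al. [3] use to analyze similar algorithms on graphs.

**Definition 3** (*Depth*) An instance has depth at most $N\ge1$ if $\max f-\min f\le2^N\varepsilon$ and there is an integer $0\le n\le N$ such that, for $\sigma=\eta_0r^{-n}$, we have $v(\sigma)<f^*+\varepsilon$ and every $\sigma$-chain has length at most $N$.

### 2.2 Assumptions

**Assumption 1** (*Sets and functions*) $\mathcal X$ is compact, $\mathcal Y=[0,1]^d$, and $f$ and $g$ are continuous. Each $g(x,\cdot)$ is twice continuously differentiable, with $\|\nabla_y^2g\|\le\Lambda$ in the spectral norm.

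**Assumption 2** (*Slater point*) Some $x\in\mathcal X$ satisfies $g^*(x)<0$ and $f(x)<f^*+\varepsilon$.

**Assumption 3** (*Solver*) Subproblems are solved globally and exactly. Ties are broken by an arbitrary but fixed function of the subproblem.

*Remark 1* These assumptions describe a special case of the setting of [2], so our lower bounds apply in that setting. Our upper bounds are proved only under Assumptions 1–3. No bound depends on how ties are broken.

## 3 Interrupted upper bounding

We first review the subproblems and algorithms of [2]. We then show that the cost is linear in the depth if the upper bounding procedure returns control after each infeasible iterate.

### 3.1 Review of subproblems

For a finite set $\mathcal Y^D\subset\mathcal Y$, a restriction $\eta>0$ and a target $t$, the subproblems are

$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\mathcal Y^D,\tag{LBD}$$

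$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x,y)\le-\eta\quad\forall y\in\mathcal Y^D,\tag{UBD}$$

$$\eta^*=\max_{x\in\mathcal X,\ \zeta\in\mathbb R}\zeta\quad\text{s.t.}\quad f(x)\le t,\quad g(x,y)\le-\zeta\quad\forall y\in\mathcal Y^D.\tag{RES}$$

The solution point of the current subproblem is denoted by $\bar x$. To *populate* means to add the solution of (LLP) at $\bar x$ to $\mathcal Y^D$.

### 3.2 Algorithm statement

Under Assumption 3 the hybrid takes the following form. Algorithm and line numbers are those of [2].

**Algorithm 2** (*Hybrid*) Set $\mathcal Y^D=\emptyset$, $\eta=\eta_0$, $LBD=-\infty$ and $UBD=\infty$. Start at L, and stop as soon as $UBD-LBD\le\varepsilon$.

- **L** (Lines 2–11). Solve (LBD) and set $LBD$ to its value. If $\bar x$ is SIP-feasible, stop. Otherwise populate and go to U.
- **U** (Lines 12–24). Solve (UBD).
  - **U1.** If it is infeasible, set $\eta\leftarrow\eta/r$ and solve (UBD) again.
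  - **U2** (*failure*). If $\bar x$ is SIP-infeasible, populate and solve (UBD) again.
  - **U3** (*success*). Otherwise set $UBD\leftarrow\min\{UBD,f(\bar x)\}$ and $\eta\leftarrow\eta/r$, and go to R.
- **R** (Lines 25–42). Set $l=0$. Solve (RES), always with the current midpoint $t=(LBD+UBD)/2$.
  - **R1.** If $\eta^*<0$, set $LBD\leftarrow t$ and solve (RES) again.
  - **R2.** If $\eta^*>0$ and $\bar x$ is SIP-feasible, set $UBD\leftarrow f(\bar x)$, apply the *adaptive update* $\eta\leftarrow\min\{\eta,\eta^*/r\}$, and go to U.
  - **R3.** If $\eta^*>0$, $\bar x$ is SIP-infeasible and $l\le l_{\max}$, populate, increase $l$ by one, and solve (RES) again.
  - **R4.** Otherwise go to L.

Two details follow the text of [2] rather than its pseudocode. The target is always the midpoint, as in the proof of [2, Theorem 2]; in the printed pseudocode it would remain at $\infty$. The stopping test follows every change of a bound [2, Remark 7], which can only shorten a run.

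**Algorithm 1** (*Predecessor*) alternates L with a single solution of (UBD), which is processed as in U1–U3 but not repeated. The two subproblems have separate discretizations, and R is absent.

**Algorithm 2′** (*Interrupted hybrid*) is Algorithm 2, except that U2 populates and then goes to R. This deletes the jump at the end of Line 20.

A *pass* of Algorithm 2 or 2′ consists of U with its repetitions, followed by R and, after R4, by L.

### 3.3 Linear bounds

Lemma 1 combines the packing argument of [10] with the quadratic estimate used in [12]. Lemma 2 records what the depth controls. Theorem 1 then follows by counting.

**Lemma 1** *Let $y^j$ solve (LLP) at $x^j$ for $j=1,\dots,m$, and let $g(x^j,y^j)-g(x^j,y^i)\ge\delta>0$ for all $i<j$. Then*
$$m\le P(\delta):=\Big(3+\sqrt{d\Lambda/(2\delta)}\Big)^d.$$

*Proof* Let $k=\lfloor\sqrt{d\Lambda/(2\delta)}\rfloor+1$. Partition $[0,1]$ into $\{0\}$, $\{1\}$ and $k$ subintervals of $(0,1)$ of length $1/k$. Their products partition $\mathcal Y$ into $(k+2)^d\le P(\delta)$ cells.

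Suppose that $y^i$ and $y^j$ share a cell, where $i<j$. They differ only in coordinates in which $y^j$ lies in $(0,1)$. The corresponding partial derivatives of $g(x^j,\cdot)$ vanish at $y^j$. Taylor's theorem gives $g(x^j,y^j)-g(x^j,y^i)\le d\Lambda/(2k^2)<\delta$, a contradiction. □

In particular, a run contains at most $P(\delta)$ failures with $\eta\ge\delta$. Moreover, if $v(\sigma)<f^*+\varepsilon$, then
$$\mu=\min\{g^*(x):f(x)\le v(\sigma)-\varepsilon\}\in(0,\infty],$$
and every $\sigma$-chain has length at most
$$P(\min\{\mu,\sigma/r\}).\tag{1}$$
Thus every instance satisfying Assumptions 1 and 2 has finite depth.

**Lemma 2** *Let an instance have depth at most $N$, with $n$ and $\sigma$ as in Definition 3. The following hold for all three algorithms, however the restrictions are chosen.*

1. *$LBD$ never exceeds the value of (LBD) for the current discretization. After $N+1$ solutions of (LBD), it satisfies $LBD\ge v(\sigma)-\varepsilon$.*
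2. *At most $N$ failures occur with $\eta\ge\sigma/r$.*
3. *If $\eta\le\sigma$, then (UBD) is feasible, and a success gives $UBD\le v(\sigma)$.*
4. *In Algorithms 2 and 2′, $LBD\ge v(\sigma)-\varepsilon$ holds after $2N+1$ passes. The first $p$ passes contain $O(p+N)$ subproblems outside U.*

*Proof* In R1, no point with $f\le t$ is feasible in (LBD). Since discretizations only grow, this gives the first statement of 1 and shows that $LBD$ never decreases. The solutions of (LBD) with value below $v(\sigma)-\varepsilon<f^*$ form a chain of type (a). There are at most $N$ of them, which proves 1.

Every point with $g^*\le-\eta$ is feasible in (UBD), so a solution of (UBD) has $f(\bar x)\le v(\eta)$. This gives 3. It also shows that the failures in 2 form a chain of type (b).

If $UBD=\infty$, then $t=\infty$ and $\eta^*\ge\sigma$. In that case R1 is impossible, and R2 makes $UBD$ finite. A finite gap is at most $2^N\varepsilon$, and R1 and R2 each at least halve it. Together they therefore occur at most $N+1$ times. Every pass without R2 ends with L, so after $2N+1$ passes L has been executed at least $N+1$ times, including the initial execution. Finally, R3 occurs at most $l_{\max}+1$ times per pass. This proves 4. □

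**Theorem 1** *Under Assumptions 1–3, Algorithms 1 and 2′ solve $O(N)$ subproblems on an instance of depth at most $N$. Algorithm 2, with or without its adaptive update, stops within $2N+1$ passes.*

*Proof* Consider Algorithm 1 or 2′ while $UBD>v(\sigma)$. By Lemma 2(3), U1 and U3 occur during this period only with $\eta>\sigma$, hence at most $n$ times in total. An execution of R2 that leaves $UBD>v(\sigma)$ has $t>v(\sigma)$, and therefore $\eta^*\ge\sigma$. Thus $\eta\ge\sigma/r$ throughout the period, which contains at most $N$ failures.

It follows that $UBD\le v(\sigma)$ after at most $2N+1$ iterations or passes. By then $LBD\ge v(\sigma)-\varepsilon$, so the algorithm has stopped. Since U1 occurs at most $n$ times in the whole run, the number of subproblems is $O(N)$.

In Algorithm 2, each execution of U is finite by Lemmas 1 and 2(3). It ends with a success, which divides $\eta$ by $r$. The success in pass $n+1$ therefore has $\eta\le\sigma$, and Lemma 2(3,4) applies. □

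Any excess cost of Algorithm 2 thus comes from the repetitions in U2.

*Remark 2* Algorithm 2′ keeps the benefit of bisection. Let $\mathcal X$ be an interval, $f$ strictly decreasing, and each $g(\cdot,y)$ strictly increasing, as in the example (DP) of [2]. Then (RES) returns the smallest $x$ with $f(x)\le t$. The left endpoint is a Slater point, so the first pass makes $UBD$ finite.

Every later pass halves the gap. Indeed, R1 and R2 do so, and R3 is followed by R1. If $\eta^*=0$, then $\bar x$ solves (LBD), and L sets $LBD=t$. Hence (DP) takes $O(\log(1/\varepsilon))$ passes, however steep its sigmoid is made.

## 4 Dense population in the hybrid algorithm

This section gives two separate mechanisms. In the first, the restriction keeps shrinking while the lower bound lags behind. In the second, the adaptive update makes it tiny in one step. Both examples use the concave quadratic of test problem H in [8].

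### 4.1 Exponential population on a fixed problem

Let $x=(z,u,s)\in\mathcal X=\{0,1\}\times[0,\tfrac13]^d\times[-1,1]$, and let $e_1$ be the first unit vector. Consider

$$f=(2+z-u_1)\,s,\qquad g=\big(z+(1-z)y_1\big)\Big(-s-\big\|y-u-\tfrac23(1-z)e_1\big\|^2\Big).\tag{EP}$$

The Hessian in $y$ has norm at most $2+4\sqrt d\le\Lambda$. The SIP-feasible set is $\{s\ge0\}$, so $f^*=0$. Slater points have $z=1$, and $v(\eta)=8\eta/3$ for $0<\eta\le1$. Assumptions 1 and 2 thus hold for every $\varepsilon>0$.

**Theorem 2** *Let $0<\varepsilon\le1/9$. Under Assumption 3, Algorithms 1 and 2′ solve (EP) with $O(\varepsilon^{-d/2})$ subproblems. Algorithm 2, with or without its adaptive update, ends with*
$$|\mathcal Y^D|\ \ge\ \Big(\frac{r^{J-1}}{36\eta_0}\Big)^{d/2},\qquad J=\Big\lceil\frac{(36\varepsilon)^{-d/2}}{l_{\max}+2}\Big\rceil.\tag{2}$$
*Its number of points is $\exp(\Theta(\varepsilon^{-d/2}))$ as $\varepsilon\to0$.*

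*Proof* Let $\sigma$ be the largest number $\eta_0r^{-n}$, $n\ge0$, that is at most $\varepsilon/6$. Then $v(\sigma)\le\varepsilon/2$. A point with $f\le-\varepsilon/2$ has $s\le-\varepsilon/6$, and hence $g^*\ge-2s/3\ge\varepsilon/9$. By (1), the depth is $N=O(\varepsilon^{-d/2})$. Theorem 1 gives the first claim.

We repeatedly use a volume bound: covering a cube of side $1/3$ by balls of radius $\sqrt\delta$ takes at least $(36\delta)^{-d/2}$ balls.

*The lower bound lags.* The first solution of (LBD) has $z=1$, $u_1=0$ and $s=-1$. It adds the point $y=u$, for which $y_1=0$. The resulting constraint function vanishes identically on $\{z=0\}$. Hence (UBD) never returns a point with $z=0$, and every failure adds a point $y=u\in[0,\frac13]^d$.

Call $y$ *far* if $y_1>1/3$. Far points can be added only by R3 or by L after its initial execution. Thus none precedes the first success, and at most $l_{\max}+2$ follow each success before the next one.

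At termination $LBD\ge-\varepsilon$. For every $u$, the point $(0,u,-\varepsilon)$ has $f\le-5\varepsilon/3$. By Lemma 2(1), it violates a constraint of the final discretization. Hence some $y\in\mathcal Y^D$ satisfies
$$\|y-u-\tfrac23e_1\|^2<\varepsilon\le\tfrac19,$$
and this $y$ is far. There are therefore at least $(36\varepsilon)^{-d/2}$ far points, and at least $J$ successes.

*The $J$-th success is expensive.* It occurs with $\eta\le\eta_0r^{1-J}$. Suppose that some $u$ has $\operatorname{dist}(u,\mathcal Y^D)^2>\eta$ at that time. Then $(1,u,s)$ is feasible in (UBD) for a small negative $s$. Every solution of (UBD) has negative value and is SIP-infeasible, a contradiction. Hence $|\mathcal Y^D|\ge(36\eta)^{-d/2}$, which gives (2).

*Upper estimate.* Let $Q=\max\{|\mathcal Y^D|,\eta^{-d/2}\}\ge1$ at the start of a pass. Since U1 requires $\eta>1$, Lemma 1 bounds the failures in this pass by $O(Q)$. If R2 occurs, then $t\ge0$, so all points $(1,u,0)$ meet the target. The volume bound gives
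$$\eta^*\ge\max_u\operatorname{dist}(u,\mathcal Y^D)^2\ge|\mathcal Y^D|^{-2/d}/36.$$
Each pass therefore multiplies $Q$ by at most a constant. There are at most $2N+1$ passes by Theorem 1. □

*Remark 3* The proof of [2, Lemma 4] bounds the restriction from below by means of a Slater point. That bound holds only until a sufficiently good feasible point has been found. In (EP), the expense arises afterwards.

*Remark 4* Without the adaptive update, an instance of depth at most $N$ causes at most $3N+1$ reductions of $\eta$. Lemma 1 then gives $\exp(O(N))$ points, and Theorem 2 shows that this order is attained.

### 4.2 Unbounded population caused by the adaptive update

Let $d=1$ and $\beta=(r-1)/(2r+2)$. For $\theta>0$, let $x=(u,s)\in[0,\beta]\times[2\theta-\eta_0/2,\ \eta_0/2]$, and consider

$$f=s,\qquad g=(1-y)\big(\theta-s-(u-y)^2\big)-2ys.\tag{UP}$$

Here $|\partial_y^2g|\le4$. Also $\partial_sg\le-1$, so the constraint remains uniformly regular as $\theta\to0$. For $d>1$, the same example works with $y=y_1$.

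**Theorem 3** *Fix $0<\varepsilon\le\eta_0/4$, and let $0<\theta\le\varepsilon/(2r)$. Under Assumption 3, Algorithm 1 solves (UP) in at most $2+\lceil\log_r(\eta_0/(2\varepsilon))\rceil$ iterations. Algorithm 2 ends with*
$$|\mathcal Y^D|\ge\beta/\sqrt{8\theta}.$$
*The depth is bounded independently of $\theta$. Hence no function of the depth bounds the cost of Algorithm 2.*

*Proof* All points with $s\ge\theta$ are SIP-feasible, and $g(x,1)=-2s$. Thus $0\le f^*\le\theta$. Put $a=\eta_0/2-2\theta$, so that $a>\theta$. At $s=-a$, the unique solution of (LLP) is $y=1$, because $\theta+a<2a$.

The first iteration of Algorithm 1 adds $y=1$ to both discretizations. From the second iteration on, $LBD\ge0$, and (UBD) returns $s=\eta/2$ with a success as long as $\eta/2\ge\theta$. The first value $\eta/2\le\varepsilon$ exceeds $\varepsilon/r\ge\theta$. This gives the stated iteration bound.

Algorithm 2 first obtains $LBD=-a$ and $\mathcal Y^D=\{1\}$. Next, (UBD) gives $UBD=\eta_0/2$, so the target is $t=\theta$. Problem (RES) returns $s=\theta$ and $\eta^*=2\theta$. Hence R2 sets $\eta=2\theta/r$. The gap is now $\eta_0/2-\theta>\varepsilon$, and the algorithm returns to U.

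In (UBD), the constraint for $y=1$ requires $s\ge\theta/r$. At $s=\theta/r$ we have
$$g(x,y)+\eta=(1-y)\big(\theta+\theta/r-(u-y)^2\big).$$
As long as some $u\in[0,\beta]$ has distance at least $\sqrt{2\theta}$ from $\mathcal Y^D$, every solution of (UBD) therefore has $s=\theta/r$. Every such point is SIP-infeasible, since $u<(r-1)/(r+1)$ gives
$$g(x,u)=\theta\Big(1-u-\frac{1+u}{r}\Big)>0.$$
The failures continue until intervals of radius $\sqrt{2\theta}$ about $\mathcal Y^D$ cover $[0,\beta]$. This gives the lower bound.

Finally, fix $\sigma=\eta_0r^{-n}\le\varepsilon/4$. Then $v(\sigma)\le\theta+\sigma\le3\varepsilon/4$, and $f\le-\varepsilon/4$ implies $g^*\ge\varepsilon/2$. By (1), the depth is bounded uniformly in $\theta$. □

*Remark 5* Proposition 1 of [2] concerns a target equal to $f^*$, for which (RES) may be inconclusive. In (UP), the target is close to $f^*$ and (RES) is conclusive. The damage is done by using its answer.

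## 5 Arbitrary restriction updates

Both examples suggest reducing the restriction more cautiously. This section determines how much can be gained in that way.

**Definition 4** (*Restriction rule*) A restriction rule replaces all updates of $\eta$ in Algorithm 2 and chooses $\eta>0$ before each solution of (UBD). It may use:

- random numbers and unlimited computation;
- $\mathcal X$, $f$, $\varepsilon$ and the history of the run;
- the entire function $g(\cdot,y)$ for each $y\in\mathcal Y^D$;
- the entire function $g(x,\cdot)$ for each $x$ at which (LLP) has been solved.

It may not increase $\eta$ between a failure and the next solution of (UBD).

For a given rule, $\Phi(N)$ is the supremum of the expected final size of $\mathcal Y^D$ over instances of depth at most $N$ that satisfy Assumptions 1 and 2. A run that does not stop counts as infinite.

In particular, a rule may know the value of (RES) for every target and the value of (UBD) for every restriction.

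### 5.1 Lower bound

We construct two instances that a rule cannot distinguish before it chooses a small restriction. On one, waiting is expensive. On the other, the small restriction is expensive.

Let $n\ge2$ and $K\ge1$ be integers, and put $\sigma=\eta_0r^{-n}$. Choose smooth functions $\psi_0,\dots,\psi_q:\mathcal Y\to[0,1]$ with maximum one and disjoint supports in $\{y_1<1/2\}$, such that $2\sigma\|\nabla^2\psi_i\|\le\Lambda$. Translates of one bump function, scaled to a radius proportional to $\sqrt\sigma$, will do. There are thus constants $c>0$ and $n_0\ge2$ such that we can take
$$q\ge2c\,r^{dn/2}\qquad\text{for all }n\ge n_0.$$

Also choose nonzero smooth functions $\chi_1,\dots,\chi_K\ge0$ with disjoint supports in $\{y_1>1/2\}$. Scale their heights so that their Hessians are bounded by $\Lambda$.

Both instances have $\varepsilon=1$ and the same finite set $\mathcal X\subset\mathbb R$.

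| $x$ | $f(x)$ | $g(x,\cdot)$ in A | $g(x,\cdot)$ in B |
|---|---|---|---|
| $a_j$, $1\le j\le K$ | $0$ | $\chi_j$ | $\chi_j$ |
| $b_0$ | $0.9$ | $-\sigma+2\sigma\psi_0$ | $-\sigma$ |
| $b_i$, $1\le i\le q$ | $1.1$ | $-\sigma+2\sigma\psi_i$ | $-\sigma+2\sigma\psi_i$ |
| $w$ | $1.2$ | $-\eta_0$ | $-\eta_0$ |

The optimal points are $w$ in A and $b_0$ in B. Both are Slater points, so Assumptions 1 and 2 hold.

**Lemma 3** *Instance A has depth at most $K+1$. Instance B has depth at most $n$.*

*Proof* The condition on the range of $f$ is immediate.

For A, use $\eta_0$-chains, noting that $v(\eta_0)=f^*=1.2$. Every SIP-infeasible point has $g\ge-\sigma>-\eta_0/r$ on $\mathcal Y$. Hence only the first triple of a chain can have type (b). Triples of type (a) use the points $a_j$. No two of them use the same point, because its lower-level solution cuts it off. The length is at most $K+1$.

For B, use $\sigma$-chains, noting that $v(\rho)=f^*=0.9$ for $0<\rho\le\sigma$. Type (a) would require $f<-0.1$ and is impossible. A triple of type (b) in a position $j\ge2$ needs $g(x^j,y^1)\le-\rho_j<0$. This forces $x^j=b_i$ with $i\ge1$, and $\rho_j\le\sigma$. Then $f(x^j)=1.1>v(\rho_j)$, a contradiction. The length is at most one. □

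**Theorem 4** *Under Assumptions 1–3, every restriction rule satisfies*
$$\Phi\big(\lfloor2\Phi(n)\rfloor+2\big)\ \ge\ c\,r^{dn/2}$$
*for all integers $n\ge n_0$ with $\Phi(n)<\infty$. The constants $c$ and $n_0$ do not depend on the rule.*

*Proof* Take $K=\lfloor2\Phi(n)\rfloor+1$. Run the algorithm on A and B with the same random numbers. Call a run *waiting* as long as $|\mathcal Y^D|<K$ and all restrictions chosen so far exceed $\sigma$.

While a run is waiting, $\mathcal Y^D$ misses the support of some $\chi_j$. By induction, the steps behave as follows.

- L returns a point $a_j$, gives $LBD=0$, and adds a maximizer of $\chi_j$.
- In (UBD), the discretization is nonempty and $\eta>\sigma$, so only $w$ can be feasible. A success gives $UBD=1.2$.
- R has $t=0.6$ and $\eta^*=0$, and passes control to L.

The gap exceeds one, so a waiting run does not stop. Moreover, $\psi_0$ vanishes on $\mathcal Y^D$, and (LLP) is not solved at $b_0$. All subproblems, and all information available to the rule, are thus identical on A and B.

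By Lemma 3 and Markov's inequality, the run on B stops with fewer than $K$ points with probability at least $1/2$. On this event, waiting ends because the rule chooses $\eta\le\sigma$. It makes the same choice on A.

Consider A from that moment. The point $w$ is feasible in (UBD), and the restriction remains at most $\sigma$ until the next success. Each $b_i$ remains feasible in (UBD) until $\mathcal Y^D$ meets the support of $\psi_i$. While any $b_i$ is feasible in (UBD), the solution is not $w$, which is the only SIP-feasible point. Failures therefore continue, without a change of the bounds, until $\mathcal Y^D$ meets all $q+1$ supports.

The expected number of points on A is at least $q/2$. Since A has depth at most $K+1$, the claim follows. □

*Remark 6* On A, a lower bound within $\varepsilon$ of $f^*$ requires a point in the support of every $\chi_j$. The order $N$ in Theorem 1 is therefore sharp.

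### 5.2 A matching rule

Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing, with
$$h(\tau)\ge\tau,\qquad h(h(\tau))\ge r^{d\tau/2}\qquad\text{for all }\tau\ge0.\tag{3}$$
The *$h$-rule* uses $\eta=\eta_0r^{-m}$, starting from $m=0$. U1 increases $m$ by one. The success in pass $j$ increases $m$ by one if and only if $r^{d(m+1)/2}\le h(j)$. Nothing else changes $m$. In particular, the rule uses neither $N$ nor $\eta^*$.

**Theorem 5** *Under Assumptions 1–3 and (3), Algorithm 2 with the $h$-rule solves $O(h(2N+1))$ subproblems on an instance of depth at most $N$.*

*Proof* Let $n$ and $\sigma$ be as in Definition 3. U1 requires $m<n$, so it occurs at most $N$ times. By Lemma 1, each execution of U is finite.

In a pass $j\ge h(N)$, a success with $m<n$ increases $m$, because
$$r^{d(m+1)/2}\le r^{dN/2}\le h(h(N))\le h(j).$$
Unless the algorithm stops earlier, the first success with $m\ge n$ therefore occurs in a pass $j_1\le\lceil h(N)\rceil+N$. Up to and including this success, (UBD) is solved only with $m\le n$.

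By Lemma 2(3,4), the algorithm stops no later than at this success or at the end of pass $2N+1$, whichever comes last. The number of passes is $O(h(2N+1))$. By Lemma 2(4), it remains to count failures.

At most $N$ failures have $m\le n$, by Lemma 2(2). A value $m>n$ can be used only after the success in pass $j_1$, and hence only within the first $2N+1$ passes. It was produced by a success, so $r^{dm/2}\le h(2N+1)$. All remaining failures thus have
$$\eta\ge\eta_0\,h(2N+1)^{-2/d}.$$
By Lemma 1 there are $O(h(2N+1))$ of them. □

Theorems 4 and 5 match up to affine rescaling. Indeed, if a rule has finite $\Phi$, then Theorem 4 shows that
$$h(\tau)=C\big(\Phi(\lceil\tau\rceil+n_0)+\tau+1\big)$$
satisfies (3) for $C=\max\{2,1/c\}$. Conversely, every $h$ satisfying (3) yields a rule with $\Phi(N)=O(h(2N+1))$.

**Corollary 1** *Under Assumptions 1–3, there is no restriction rule and constant $k$ such that $\Phi(N)\le\exp((\log N)^k)$ for all large $N$. Some deterministic rule has $\Phi(N)\le\exp(N^{o(1)})$.*

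*Proof* A composition of two quasi-polynomial functions is quasi-polynomial, so the first claim follows from Theorem 4. For the second, let $h_0(\tau)=\exp\exp\sqrt{\log\tau}$. For large $\tau$, we have $h_0(\tau)\ge\tau$ and
$$h_0(h_0(\tau))=\exp\exp\exp\big(\tfrac12\sqrt{\log\tau}\big)\ge e^{\tau^2}.$$
Thus $h(\tau)=h_0(\tau+\tau_0)$ satisfies (3) for a large constant $\tau_0$, and Theorem 5 applies. □

## 6 Generalizations

Theorem 4 extends to inexact solvers. Let the solver satisfy [2, Assumption 4] with absolute tolerances below $\varepsilon/10$, and let its answer depend only on the subproblem and the tolerance. Retain the tolerance updates of [2]. Start from the single discretization point $(\frac12,\dots,\frac12)$, at which all $\psi_i$ and $\chi_j$ vanish.

While the run is waiting, L gives $LBD\in(-0.1,0]$. It either refines the lower-level tolerance or adds a point in the support of some $\chi_j$. The point $w$ is recognized as feasible, because Line 14 keeps the lower-level tolerance below $\eta\le\eta_0$. Problem (RES) still has value zero, so neither of its sign tests succeeds. Once $\eta\le\sigma$ on A, the solver cannot return $w$ while some $b_i$ is feasible in (UBD). The rest of the proof is unchanged.

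All results do rely on constraints being enforced without a feasibility tolerance, as is assumed in [2]. They concern the algorithm as stated in Sect. 3.2. We make no claim about particular implementations or about typical running times.

## 7 Conclusions

The hybrid algorithm inherits finite termination from its predecessor, but it does not inherit the predecessor's complexity. With exact subproblem solutions, it is exponentially worse on a fixed polynomial problem. At a fixed tolerance, its adaptive update can make it arbitrarily worse. Among the restriction rules of Definition 4, the best possible guarantee is half-exponential in the depth.

Interrupting the upper bounding procedure after each failure, as in [9], gives a linear guarantee and keeps both the bisection and the adaptive update. Two tasks remain for future work: extending the upper bounds to inexact solvers, and comparing Algorithms 2 and 2′ numerically.
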